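\documentclass[smallextended,final]{svjour3}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\smartqed
\newcommand{\mc}{\mathrm{i}}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}

\title{A Short Proof of the Error Asymptotics for the Lanczos Approximation of the Generating Function of Bernoulli Polynomials, with a Correction for Odd Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Error Asymptotics for the Lanczos Approximation}
\institute{}
\maketitle

\begin{abstract}
Let $q(\tau,w)$ be the generating function of Bernoulli polynomials. Aceto and Gemignani gave an asymptotic formula for the error of its Lanczos approximation of order $p$ as the number of harmonics grows, with $0<\tau<1$ fixed and $w$ fixed and not a pole. We give a short proof by integrating Dirichlet's integral by parts. No infinite series is rearranged and no finite difference is estimated. For even $p$ we obtain their formula as stated. For odd $p$ and $w\neq0$ we show that the formula printed in their preprint is false, and we prove a corrected one to the accuracy originally claimed. Under the same assumptions on $\tau$ and $w$, the argument also gives the leading term of the residual of their acceleration scheme after any fixed number of steps.
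\end{abstract}

\section{Introduction}
The subject of this note is the function
\[
q(\tau,w)=\frac{we^{w\tau}}{e^w-1},\qquad
w\in\Omega:=\mathbb C\setminus\{\pm2\pi\mc,\pm4\pi\mc,\ldots\},
\]
with $q(\tau,0)=1$. Its Taylor coefficients at $w=0$ are $B_k(\tau)/k!$, where $B_k$ is the $k$-th Bernoulli polynomial. If the spectrum of a matrix $A$ lies in $\Omega$, then $\mathbf u(\tau)=q(\tau,A)\mathbf f$ solves the non-local problem $\mathbf u'=A\mathbf u$, $\int_0^1\mathbf u(\tau)\,d\tau=\mathbf f$; see \cite{BEG1}.

A classical way to approximate a smooth non-periodic function, due to Krylov and Lanczos \cite{Lanczos,Lyn}, is to subtract a polynomial that carries its first endpoint jumps and to truncate the Fourier series of what is left. For $q$ such approximations were proposed in \cite{BEG2}. Aceto and Gemignani \cite{AG} recognized them as Lanczos approximations and studied the error $R_{p,N}(\tau,w)$ left by a polynomial of degree $p-1$ and $N$ harmonics. (All references to \cite{AG} concern the arXiv version; we have not compared it with the journal version.)

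Their Theorem~1 gives the $L^2$ error and follows directly from Parseval's identity. Their Theorem~2, on which their acceleration scheme is built, is our main concern. It asserts that, for $0<\tau<1$,
\begin{equation}\label{claim}
R_{p,N}(\tau,w)=\frac{\varepsilon\,\Gamma_{p,N}(\tau,w)}{1-\cos(2\pi\tau)}+o(N^{-m}),\qquad N\to+\infty .
\end{equation}
Here $\Gamma_{p,N}$ is defined in \eqref{Gamma} below and, throughout this note,
\[
\varepsilon=(-1)^{\lceil (p+1)/2\rceil},\qquad
m=\begin{cases}p,&p\text{ even},\\ p+1,&p\text{ odd}.\end{cases}
\]

The proof in \cite{AG} starts from the series representation of the error taken from \cite{Lyn}. It splits the tail into a cosine and a sine series, multiplies each by $2-2\cos(2\pi\tau)$ and rearranges it. The resulting second differences are then bounded through the second and fourth derivatives of two auxiliary functions. This is a form of summation by parts, the usual tool for such tails (cf.\ \cite{KW}).

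We do not use the tail at all. We write the error as one integral over $[0,1]$ and read its asymptotic expansion from the identity $q(t+1,w)-q(t,w)=we^{wt}$. This has three benefits.
\begin{itemize}
\item[$\bullet$] Only the Dirichlet kernel and integration by parts are needed. The expansion is obtained for all $p\ge1$ at once, without a convergence theorem for Fourier series. The values of the Fourier coefficients and the parity of $p$ matter only when the answer is rewritten in the notation of \eqref{claim}.
\item[$\bullet$] We obtain \eqref{claim} in every case in which it is true. It holds for even $p$. For odd $p$ and $w\ne0$ it fails at every $\tau\in(0,1)$, and we prove a corrected formula with remainder $\Oh(N^{-m-1})$.
\item[$\bullet$] The same expansion gives a pointwise estimate, for fixed $\tau\in(0,1)$ and $w\in\Omega$, of the residual of the accelerated scheme. Estimating this residual is listed as future work in \cite[Sect.~6]{AG}.
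\end{itemize}

The ingredients are classical. Absorbing the denominator of the Dirichlet kernel into a difference quotient is the idea behind Dini's test and Chernoff's convergence proof \cite{Chernoff}. Its Christoffel--Darboux analogue is used in \cite{XKLW} for pointwise errors of Jacobi expansions. Repeated integration by parts is the standard treatment of an oscillatory integral \cite{Erdelyi}. Exact error constants are also well established in the general Krylov--Lanczos theory: see \cite{BBP} for the $L^2$-norm, and \cite{Pogh} for interpolation with rational corrections away from the endpoints. What we offer is a shorter derivation and the corrected statement, and we claim no priority for the general form of the leading term.

Section~\ref{rep} sets up the approximation. Section~\ref{err} proves the two error theorems. Section~\ref{accel}, which is not needed for them, treats the accelerated scheme, and Section~\ref{end} closes with an open point.

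\section{The Lanczos Approximation}\label{rep}
Fix $w\in\Omega$ and an integer $p\ge1$. For a continuous function $u$ on $[0,1]$, write
\[
P_Nu(\tau)=\sum_{|k|\le N}e^{2\pi\mc k\tau}\int_0^1u(t)e^{-2\pi\mc kt}\,dt,
\qquad E_Nu=u-P_Nu .
\]
Set
\[
h_{p-1}(\tau)=\sum_{k=0}^{p-1}B_k(\tau)\frac{w^k}{k!},\qquad
f_p(\tau)=q(\tau,w)-h_{p-1}(\tau).
\]
These formulas define smooth functions on the whole real line, and we never extend them periodically. The Lanczos approximation of $q$ is $h_{p-1}+P_Nf_p$, so its error is
\[
R_{p,N}(\tau,w)=E_Nf_p(\tau).
\]

The definition of $q$ gives
\begin{equation}\label{two}
q(t+1,w)-q(t,w)=we^{wt},\qquad
\int_0^1q(t,w)e^{-2\pi\mc kt}\,dt=\frac{w}{w-2\pi\mc k},
\end{equation}
where the last quotient is $1$ if $k=0$. Now $f_p$ is $q$ minus its Taylor polynomial of degree $p-1$ in the variable $w$. Removing this polynomial commutes with shifts in $t$ and, since $q$ is jointly analytic, with integration in $t$. The first identity in \eqref{two} therefore becomes
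\begin{equation}\label{jump}
f_p(t+1)-f_p(t)=\frac{w^pt^{p-1}}{(p-1)!}+\frac{w^{p+1}t^p}{p!}+\Oh(t^{p+1}),\qquad t\to0 .
\end{equation}
In the second identity let $k\neq0$ and $x_k=w/(2\pi\mc k)$. Its right-hand side is
\[
-\frac{x_k}{1-x_k}=-\sum_{j=1}^{p-1}x_k^j-\frac{x_k^p}{1-x_k}.
\]
Hence the Fourier coefficients of $f_p$ are $F_0=0$ and
\begin{equation}\label{F}
F_k=-\frac{x_k^p}{1-x_k}=-\frac{x_k^p+x_k^{p+1}}{1-x_k^2},\qquad k\ne0 .
\end{equation}

To pass to the notation of \cite{AG}, put $y_k=\mc x_k=w/(2\pi k)$ and separate the parts of \eqref{F} that are even and odd in $k$. This gives
\begin{equation}\label{cs}
P_Nf_p(\tau)=2\sum_{k=1}^N\left[c_k\cos(2\pi k\tau)+s_k\sin(2\pi k\tau)\right],
\quad c_k=(-1)^p\varepsilon\gamma_k,\quad s_k=\varepsilon\delta_k,
\end{equation}
where
\begin{equation}\label{gd}
\gamma_k=\frac{y_k^{m}}{1+y_k^2},\qquad
\delta_k=\frac{y_k^{2p+1-m}}{1+y_k^2}
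\end{equation}
are the numbers called $\gamma_k^{(0)}$ and $\delta_k^{(0)}$ in \cite{AG}. These coefficients agree with \cite[Eq.~(2.12)]{AG}. The factor $(-1)^p$ in $c_k$ is lost in \cite[Eq.~(2.13)]{AG}.

\section{Error Estimates and Pointwise Convergence}\label{err}
We include the mean square estimate \cite[Theorem~1]{AG} for completeness. Its proof is the Parseval argument of \cite{AG,BBP}.

\begin{theorem}\label{first}
For $p\ge1$ and $w\in\Omega$,
\[
\lim_{N\to+\infty}N^{p-1/2}\|R_{p,N}(\cdot,w)\|_{L^2(0,1)}
=\frac{|w|^p}{(2\pi)^p}\sqrt{\frac{2}{2p-1}} .
\]
\end{theorem}
\begin{proof}
By \eqref{F}, the squared norm is
\[
\sum_{|k|>N}|F_k|^2=2\Big(\frac{|w|}{2\pi}\Big)^{2p}\big(1+\Oh(N^{-1})\big)\sum_{k>N}k^{-2p}.
\]
By comparison with an integral, the last sum is asymptotic to $N^{1-2p}/(2p-1)$. \qed
\end{proof}

We turn to the pointwise error. Let $u$ be any complex-valued function in $C^\infty(\mathbb R)$, fix $\tau\in(0,1)$, and put
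\[
M=(2N+1)\pi .
\]
The Dirichlet kernel $\sum_{|k|\le N}e^{2\pi\mc kt}=\sin(Mt)/\sin(\pi t)$ has integral $1$ over a period. Therefore
\begin{equation}\label{dir}
E_Nu(\tau)=\int_0^1g(t)\sin(M(\tau-t))\,dt,\qquad
g(t)=\frac{u(\tau)-u(t)}{\sin(\pi(\tau-t))}.
\end{equation}
The function $g$ does not depend on $N$. It is smooth on $(\tau-1,\tau+1)\supset[0,1]$, because the only zero of the denominator there is the simple zero $t=\tau$, where the numerator vanishes too. The denominator changes sign under $t\mapsto t+1$, so for $t$ near $0$
\begin{equation}\label{J}
g(t+1)+g(t)=\frac{u(t+1)-u(t)}{\sin(\pi(\tau-t))}=:J_u(t).
\end{equation}
The functions $\sigma_j(t)=M^{-j}\sin(M(\tau-t)-j\pi/2)$ satisfy $\sigma_j'=-\sigma_{j-1}$. They also satisfy $\sigma_j(1)=-\sigma_j(0)$, as $M$ is an odd multiple of $\pi$. Integration by parts and \eqref{J} thus give
\[
\int_0^1g^{(j-1)}\sigma_{j-1}\,dt=J_u^{(j-1)}(0)\,\sigma_j(0)+\int_0^1g^{(j)}\sigma_j\,dt,\qquad j\ge1 .
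\]
Apply this to \eqref{dir} for $j=1,\ldots,r+1$ and use $|\sigma_{r+1}|\le M^{-r-1}$. For every fixed $r\ge1$ we get
\begin{equation}\label{key}
E_Nu(\tau)=\sum_{j=1}^{r}\frac{J_u^{(j-1)}(0)}{M^j}\,\sin\Big(M\tau-\frac{j\pi}{2}\Big)+\Oh(N^{-r-1}).
\end{equation}

It only remains to insert \eqref{jump} into \eqref{key}. To state the outcome in the form used in \cite{AG}, define
\begin{align}
\Gamma_{p,N}&=\gamma_{N+1}\left[2\cos(2\pi(N+1)\tau)-\cos(2\pi N\tau)\right]-\gamma_{N+2}\cos(2\pi(N+1)\tau),\label{Gamma}\\
\Delta_{p,N}&=\delta_{N+1}\left[2\sin(2\pi(N+1)\tau)-\sin(2\pi N\tau)\right]-\delta_{N+2}\sin(2\pi(N+1)\tau).\nonumber
\end{align}

\begin{theorem}\label{second}
Fix $p\ge1$, $w\in\Omega$ and $\tau\in(0,1)$, and let $\theta=M\tau-p\pi/2$. As $N\to+\infty$,
\begin{equation}\label{main}
R_{p,N}(\tau,w)=\frac{(w/M)^p}{\sin(\pi\tau)}
\left[\sin\theta-\frac{w+p\pi\cot(\pi\tau)}{M}\cos\theta\right]+\Oh(N^{-p-2}).
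\end{equation}
Consequently,
\begin{align}
R_{p,N}(\tau,w)&=\frac{\varepsilon\,\Gamma_{p,N}}{1-\cos(2\pi\tau)}+\Oh(N^{-m-1}), && p\text{ even},\label{even}\\
R_{p,N}(\tau,w)&=\frac{\varepsilon\,(\Delta_{p,N}-\Gamma_{p,N})}{1-\cos(2\pi\tau)}+\Oh(N^{-m-1}), && p\text{ odd}.\label{odd}
\end{align}
\end{theorem}
\begin{proof}
Dividing \eqref{jump} by $\sin(\pi(\tau-t))=\sin(\pi\tau)\,[1-\pi t\cot(\pi\tau)+\Oh(t^2)]$ gives
\begin{equation}\label{Jf}
J_{f_p}(t)=\frac{w^p}{\sin(\pi\tau)}\left[\frac{t^{p-1}}{(p-1)!}+\big(w+p\pi\cot(\pi\tau)\big)\frac{t^p}{p!}\right]+\Oh(t^{p+1}).
\end{equation}
So \eqref{main} is \eqref{key} with $u=f_p$ and $r=p+1$.

We now compare \eqref{main} with \eqref{even} and \eqref{odd}. Note that $1-\cos(2\pi\tau)=2\sin^2(\pi\tau)$, and that $2\pi N$, $2\pi(N+1)$, $2\pi(N+2)$ equal $M-\pi$, $M+\pi$, $M+3\pi$. By \eqref{gd}, both $\gamma_{N+1}$ and $\gamma_{N+2}$ are $(w/M)^m+\Oh(N^{-m-1})$. Hence
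\begin{equation}\label{Gas}
\frac{\Gamma_{p,N}}{1-\cos(2\pi\tau)}=-\frac{(w/M)^m}{\sin(\pi\tau)}\sin(M\tau)+\Oh(N^{-m-1}).
\end{equation}
For even $p$ we have $m=p$ and $\sin\theta=-\varepsilon\sin(M\tau)$, so \eqref{even} follows from the first term of \eqref{main}.

For odd $p$ we have $m=p+1$. Up to $\Oh(N^{-p-2})$, formula \eqref{gd} gives $\delta_{N+1}=(w/M)^p(1-p\pi/M)$ and $\delta_{N+2}=(w/M)^p(1-3p\pi/M)$. Hence
\begin{equation}\label{Das}
\frac{\Delta_{p,N}}{1-\cos(2\pi\tau)}=\frac{(w/M)^p}{\sin(\pi\tau)}
\left[\cos(M\tau)+\frac{p\pi\cot(\pi\tau)}{M}\sin(M\tau)\right]+\Oh(N^{-p-2}).
\end{equation}
Now $\sin\theta=\varepsilon\cos(M\tau)$ and $\cos\theta=-\varepsilon\sin(M\tau)$. Subtracting \eqref{Gas} from \eqref{Das} and multiplying by $\varepsilon$ therefore gives the right-hand side of \eqref{main}. This proves \eqref{odd}. \qed
\end{proof}

\begin{remark}\label{false}
For even $p$, \eqref{even} contains \eqref{claim}, and for $w=0$ both $R_{p,N}$ and $\Gamma_{p,N}$ vanish. In all other cases \eqref{claim} is false. Indeed, let $p$ be odd and $w\ne0$. By \eqref{odd}, the claim \eqref{claim} is equivalent to
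\begin{equation}\label{absurd}
\Delta_{p,N}-2\Gamma_{p,N}=o(N^{-p-1}).
\end{equation}
By \eqref{Gas} and \eqref{Das}, this forces $\cos(M\tau)\to0$. The identity
\[
\cos((M+2\pi)\tau)=\cos(M\tau)\cos(2\pi\tau)-\sin(M\tau)\sin(2\pi\tau)
\]
then gives $\sin(2\pi\tau)=0$, that is, $\tau=1/2$. But at $\tau=1/2$ we have $\Delta_{p,N}=0$ and $|\Gamma_{p,N}|\sim2|w/M|^{p+1}$, which contradicts \eqref{absurd}.

At $\tau=1/2$ the failure comes from the sign noted after \eqref{gd}. Elsewhere it comes from omitting the sine term, which dominates for odd $p$. For instance, \eqref{main} gives $|R_{p,N}(1/4,w)|\sim|w/M|^p$, whereas \eqref{claim} would give $\Oh(N^{-p-1})$.
\end{remark}

\section{Acceleration of Convergence and Its Residual}\label{accel}
We recall the scheme of \cite[Sect.~4]{AG}. Let $\omega(t)=2-2\cos(2\pi t)=4\sin^2(\pi t)$. Starting from the coefficients $c_k^{(0)}=c_k$ and $s_k^{(0)}=s_k$ in \eqref{cs}, define for $k>j\ge1$
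\[
c_k^{(j)}=-c_{k-1}^{(j-1)}+2c_k^{(j-1)}-c_{k+1}^{(j-1)},\qquad
s_k^{(j)}=-s_{k-1}^{(j-1)}+2s_k^{(j-1)}-s_{k+1}^{(j-1)} .
\]
With $n=N+j$, put
\begin{align*}
T_j={}&c_n^{(j-1)}\left[2\cos(2\pi n\tau)-\cos(2\pi(n-1)\tau)\right]-c_{n+1}^{(j-1)}\cos(2\pi n\tau)\\
&+s_n^{(j-1)}\left[2\sin(2\pi n\tau)-\sin(2\pi(n-1)\tau)\right]-s_{n+1}^{(j-1)}\sin(2\pi n\tau).
\end{align*}
Step $j$ of the scheme adds $2T_j/\omega(\tau)^j$ to the Lanczos approximation. The residual after $\ell$ steps is therefore
\[
S_{p,N,\ell}(\tau,w)=R_{p,N}(\tau,w)-2\sum_{j=1}^{\ell}\frac{T_j}{\omega(\tau)^j}.
\]
This is the definition in \cite{AG} with two repairs. We use the correct sign of $c_k$ for odd $p$, and we restore a factor $2\pi$ missing there from two trigonometric arguments.

The residual turns out to be a multiple of another Fourier truncation error, so \eqref{key} applies to it directly.

\begin{theorem}\label{third}
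Fix $p\ge1$, $\ell\ge0$, $w\in\Omega$ and $\tau\in(0,1)$. Then
\begin{equation}\label{exact}
S_{p,N,\ell}(\tau,w)=\omega(\tau)^{-\ell}\,E_{N+\ell}(\omega^\ell f_p)(\tau).
\end{equation}
Moreover, with $M_\ell=(2N+2\ell+1)\pi$, as $N\to+\infty$,
\[
S_{p,N,\ell}(\tau,w)=\frac{(p+2\ell-1)!}{(p-1)!}\,
\frac{(-\pi^2)^{\ell}\,w^p\sin(M_\ell\tau-p\pi/2)}{M_\ell^{\,p+2\ell}\sin^{2\ell+1}(\pi\tau)}
+\Oh(N^{-p-2\ell-1}).
\]
\end{theorem}
\begin{proof}
We have
\begin{equation}\label{prod}
\omega(t)\cos(2\pi kt)=-\cos(2\pi(k-1)t)+2\cos(2\pi kt)-\cos(2\pi(k+1)t),
\end{equation}
and the same holds for sines. By induction, $c_k^{(j)}$ and $s_k^{(j)}$ are the integrals over $[0,1]$ of $\omega^jf_p$ against $\cos(2\pi kt)$ and $\sin(2\pi kt)$.

Let $u=\omega^{j-1}f_p$ and $n=N+j$. The trigonometric polynomial $\omega P_{n-1}u$ has degree at most $n$, so $E_n(\omega u)=E_n(\omega E_{n-1}u)$. Hence
\[
\omega E_{n-1}u-E_n(\omega u)=P_n(\omega E_{n-1}u).
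\]
Write $E_{n-1}u$ as the sum of the harmonics of $u$ of orders $n$ and $n+1$ and of $E_{n+1}u$. By \eqref{prod}, $P_n(\omega E_{n+1}u)=0$, and the two harmonics contribute exactly $2T_j$ at $\tau$. Dividing by $\omega(\tau)^j$ and summing over $j=1,\ldots,\ell$, we obtain \eqref{exact} by telescoping.

Since $\omega$ has period $1$ and $\omega(t)=(2\pi t)^2+\Oh(t^4)$, formula \eqref{Jf} gives
\[
J_{\omega^\ell f_p}(t)=\omega(t)^\ell J_{f_p}(t)
=\frac{(2\pi)^{2\ell}w^p}{(p-1)!\,\sin(\pi\tau)}\,t^{p+2\ell-1}+\Oh(t^{p+2\ell}).
\]
The asymptotic formula now follows from \eqref{exact} and \eqref{key}, applied to $\omega^\ell f_p$ with $r=p+2\ell$ and with $N+\ell$ in place of $N$. \qed
\end{proof}

\section{Conclusions and Future Work}\label{end}
The interior error of the Lanczos approximation of $q(\tau,w)$ is governed by the Taylor coefficients at $t=0$ of one explicit function, $J_{f_p}$. Its first nonzero coefficient gives Theorem~2 of \cite{AG} for even $p$, and the next coefficient completes the corrected statement for odd $p$. Each step of the acceleration scheme multiplies this function by $\omega$, which has a double zero at the origin, and so gains two powers of $N$.

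All the estimates above are for fixed $\tau$, $w$, $p$ and $\ell$. For matrices with a wide spectrum one would like bounds that remain useful when $|w|$ is much larger than $N$. Such bounds are not proved here, but the exact formulas \eqref{dir} and \eqref{exact} may be a convenient starting point.

\begin{thebibliography}{99}
\bibitem{AG} Aceto, L., Gemignani, L.: Computing the action of the generating function of Bernoulli polynomials on a matrix with an application to non-local boundary value problems. arXiv:2406.01437 (2024). Journal version, with a modified title: Adv. Comput. Math. \textbf{51}(2) (2025)

\bibitem{BBP} Barkhudaryan, A., Barkhudaryan, R., Poghosyan, A.: Asymptotic behavior of Eckhoff's method for Fourier series convergence acceleration. Anal. Theory Appl. \textbf{23}, 228--242 (2007)

\bibitem{BEG1} Boito, P., Eidelman, Y., Gemignani, L.: Efficient solution of parameter-dependent quasiseparable systems and computation of meromorphic matrix functions. Numer. Linear Algebra Appl. \textbf{25}, e2141 (2018)

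\bibitem{BEG2} Boito, P., Eidelman, Y., Gemignani, L.: Computing the reciprocal of a $\phi$-function by rational approximation. Adv. Comput. Math. \textbf{48} (2022)

\bibitem{Chernoff} Chernoff, P.R.: Pointwise convergence of Fourier series. Amer. Math. Monthly \textbf{87}, 399--400 (1980)

\bibitem{Erdelyi} Erd\'elyi, A.: Asymptotic Expansions. Dover, New York (1956)

\bibitem{KW} Kiefer, J.E., Weiss, G.H.: A comparison of two methods for accelerating the convergence of Fourier series. Comput. Math. Appl. \textbf{7}, 527--535 (1981)

\bibitem{Lanczos} Lanczos, C.: Discourse on Fourier Series. Oliver and Boyd, Edinburgh (1966)

\bibitem{Lyn} Lyness, J.N.: Computational techniques based on the Lanczos representation. Math. Comp. \textbf{28}, 81--123 (1974)

\bibitem{Pogh} Poghosyan, A.: On a fast convergence of the rational-trigonometric-polynomial interpolation. Adv. Numer. Anal. \textbf{2013}, Article ID 315748 (2013)

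\bibitem{XKLW} Xiang, S., Kong, D., Liu, G., Wang, L.-L.: Pointwise error estimates and local superconvergence of Jacobi expansions. arXiv:2302.05824 (2023)
\end{thebibliography}

\end{document}
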